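# A Short Analysis of Inverting Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A Cavender-Farris tree models the evolution of a two-state character on $n$ species. Farach and Kannan showed that such a tree can be learned by fitting an additive metric to estimated distances. If every two species disagree with probability at most $1/2-\alpha$, then $k$ samples give variational error at most $12n\sqrt{6\ln n}/(\alpha\sqrt k)$ with high probability.

In this paper we give a simpler proof of their theorem, for the same algorithm and with the same constants. We observe that two trees whose leaf distances agree to within $\epsilon$ become identical when a length of at most $3n\epsilon$ is contracted in each. Unless a mutation falls on a contracted part, the two trees behave alike. The argument uses no induction and treats equal and unequal topologies together.

# 1 Introduction

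A *phylogeny* is a tree that records the descent of a set of species, with one species at each leaf. It must be inferred from present-day data, typically aligned sequences. If we regard each aligned position as an independent run of a random process on the tree, the task takes the following form.

**Input:** An $n\times k$ binary matrix $M$ whose columns are independent samples from an unknown process on an $n$-leaf tree.

**Output:** A tree whose process generates nearly the same distribution on columns.

We first make the process precise, and then describe what is known about the problem.

## 1.1 The Stochastic Model

A *weighted tree* $T$ has leaves labeled $1,\dots,n$, where $n\ge2$, and a weight $w(e)\ge0$ on each edge. We picture $e$ as a segment of length $w(e)$, so subdividing an edge or contracting an edge of weight zero leaves the tree unchanged. We write $T[i,j]$ for the distance between leaves $i$ and $j$, and $\|\cdot\|$ for the largest absolute entry of a matrix.

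A *Cavender-Farris tree* (CFT) $S$ consists of a weighted tree $T$, a point $r$ of $T$ called the root, and a probability $P_r$. (A stem above the first branching can be absorbed into $P_r$.) The root receives the bit 1 with probability $P_r$, and 0 otherwise. Independently, mutations fall on $T$ as a Poisson process of rate $1/2$. Each leaf receives the root's bit, flipped once for every mutation on its path from the root. Equivalently, the edges flip the bit independently, with probabilities $P_e=(1-e^{-w(e)})/2$.

Two leaves disagree when the path between them carries an odd number of mutations. This happens with probability

$$\mathcal D_S(i,j)=\bigl(1-e^{-T[i,j]}\bigr)/2. \tag{1}$$

Let $\mathcal P_S$ be the distribution of the pattern of bits at the leaves. Two CFTs are compared by their variational distance

$$V(S,S')=\sum_{\vec x\in\{0,1\}^n}|\mathcal P_S(\vec x)-\mathcal P_{S'}(\vec x)|.$$

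Farach and Kannan [6] gave the first polynomial-time algorithm with a guaranteed rate of convergence in $V$. Ambainis, Desper, Farach and Kannan [2] strengthen the accompanying lower bound and treat more than two states. Cryan, Goldberg and Goldberg [5] use a different algorithm to dispense with both $\alpha$ and the symmetry of mutations. Choo, Dagan, Daskalakis and Kandiros [4] bound the variational distance in terms of pairwise correlations, again without $\alpha$. These last two analyses are considerably longer and lose higher powers of $n$. The simplest earlier proof that we know of the bound in [6] is the original one.

That proof collapses each of the true and fitted trees to a shared topology, and then makes three comparisons between isomorphic trees. It relies on a recursive coupling computation, a case analysis for the edges that the trees share, and a quartet argument for those they do not [6, Lemmas 5–7].

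We keep from [6] the Poisson description and the ideas of contracting and coupling. Our change is to contract both trees to the same *weighted* tree, after which conditioning on a single event replaces the recursion and the three comparisons. One formula, a form of Buneman's index [3], controls all the edges, shared or not. The stated constant comes from a further observation, which we have not seen elsewhere: at most one leaf edge can shrink by more than the error in the distances.

Section 2 proves the formula. Section 3 recalls the algorithm and proves the theorem, and Section 4 considers how much room is left in the argument.

# 2 Splits of Cavender-Farris Trees

To compare trees of different shapes, we name each edge by the way it divides the species.

**Definition:** A *split* $A|B$ is an unordered partition of the leaves into two nonempty sets. It is *trivial* if one side is a single leaf. Deleting an edge of $T$ induces a split. The *weight* $w(A|B)$ is the total length of the edges that induce $A|B$, and is zero if there are none.

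We use two textbook facts [3, 10]. First, *a tree induces fewer than $n$ nontrivial splits*, because it has at most $n-2$ internal nodes once those of degree two are suppressed.

Second, *the split weights determine the weighted tree*. To see this, hang the tree from leaf 1. Each split of positive weight occupies a segment of that length, which we name by the set of leaves below it. Segment $B$ hangs from the bottom of the segment named by the smallest such set properly containing $B$. Leaf $i$ sits at the bottom of the segment named by the smallest such set containing $i$. In either case, if there is no such set, the position is the top of the tree.

The weight of a split can be read off as a gap between numbers on a line. Write $a^+=\max(a,0)$.

**Lemma 1** *Let $A|B$ be any split, choose any $x\in A$ and $u\in B$, and put $f(z)=(T[x,z]-T[u,z])/2$ for each leaf $z$. Then*

$$w(A|B)=\Bigl(\min_{B}f-\max_{A}f\Bigr)^+ .$$

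**Proof:** Identify the path from $x$ to $u$ with the interval $[f(x),f(u)]$. Then $f(z)$ is the point at which leaf $z$ joins this path. Every edge inducing $A|B$ lies on the path, since it separates $x$ from $u$. Cutting an edge of the path at an interior point $c$ separates the leaves with $f<c$ from those with $f>c$. This split is $A|B$ exactly when $\max_A f<c<\min_B f$. $\blacksquare$

This is Buneman's formula [3] with two of its four leaves held fixed. Its continuity in the distances is well known; see Moulton and Steel [8].

# 3 The Distance-Based Method and a Short Analysis

The algorithm of [6] inverts equation (1). It calls the fitting procedure of Agarwala et al. [1], which takes an $n\times n$ distance matrix $\mathcal T^*$ and returns, in $O(n^2)$ time, a weighted tree $\hat T$ such that

$$\|\hat T-\mathcal T^*\|\le 3\,\|T-\mathcal T^*\|\quad\text{for every weighted tree }T. \tag{2}$$

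As in [6], this guarantee is all that we use about the procedure.

**Algorithm Outline:**

1. Let $\mathcal D^*(i,j)$ be the fraction of the $k$ columns of $M$ in which rows $i$ and $j$ differ.
2. Compute $\mathcal T^*(i,j)=-\ln(1-2\mathcal D^*(i,j))$.
3. Fit a tree $\hat T$ to $\mathcal T^*$ by the procedure of [1].
4. Return $\hat S$, the tree $\hat T$ with flip probability $(1-e^{-w(e)})/2$ on each edge $e$.

The running time is $O(n^2k)$.

The algorithm specifies neither a root nor a root probability, and $\mathcal D^*$ carries no information about them. For example, changing $P_r$ from 0 to 1 complements every column and so does not affect $\mathcal D^*$. Yet if the edges are short, it moves the CFT a distance of almost 2. Some convention is therefore necessary. The analysis in [6, Lemma 5] takes the two roots to correspond and to have the same probability, and we make this convention explicit in Theorem 1. In the usual case $P_r=1/2$, the bit at any point is uniform and independent of the mutations, so the position of the root does not matter.

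## 3.1 Accuracy of the Estimates

Let $S$ be the CFT that generates the data, and let $T$ be its weighted tree. Assume that $\mathcal D_S(i,j)\le1/2-\alpha$ for all $i,j$, where $\alpha>0$. The tolerances used in [6] for probabilities and for distances are

$$t=\sqrt{\frac{6\ln n}{k}},\qquad \delta=-\ln\Bigl(1-\frac t\alpha\Bigr).$$

We assume $t<\alpha$, which is exactly the condition for $\delta$ to be defined. Note that $t/\alpha\le\delta$.

**Lemma 2** *With probability at least $1-n^{-2}$, the matrix $\mathcal T^*$ is defined and $\|\mathcal T^*-T\|\le t/\alpha$.*

**Proof:** By Hoeffding's inequality [7], an average of $k$ independent bits is farther than $s$ from its mean with probability at most $2e^{-2ks^2}$. For $s=t/\sqrt3$ this is $2n^{-4}$. So with probability at least $1-n^{-2}$, all $\binom n2$ estimates $\mathcal D^*(i,j)$ are accurate to within $t/\sqrt3$. In that case, writing $y=t/\alpha$,

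$$e^{-y}\le1-\frac y{\sqrt3}\le\frac{1-2\mathcal D^*(i,j)}{1-2\mathcal D_S(i,j)}\le1+\frac y{\sqrt3}\le e^{y}.$$

The first inequality holds at $y=0$ and $y=1$, and hence between them by convexity. Now take logarithms and use (1). $\blacksquare$

## 3.2 $L_\infty$ Closeness Implies Split Closeness

Let $T$ and $T'$ be any two weighted trees on the same leaves, with split weights $w$ and $w'$. The *loss* of a split is $(w(A|B)-w'(A|B))^+$. The total loss is a one-sided version of the weighted distance of Robinson and Foulds [9].

**Lemma 3** *If $\|T-T'\|\le\epsilon$, then the losses of all splits sum to at most $3n\epsilon$.*

**Proof:** Apply Lemma 1 to both trees with the same $x$ and $u$. The resulting functions $f$ and $f'$ differ by at most $\epsilon$, so no split loses more than $2\epsilon$.

Next, suppose that the trivial split $\{x\}|B$ loses more than $\epsilon$, and let $\Delta[i,j]=T[i,j]-T'[i,j]$. Take any $u\in B$, and let $v$ minimize the corresponding $f'$ over $B$. By Lemma 1, the split has weight at most $f(v)-f(x)$ in $T$ and weight $f'(v)-f'(x)$ in $T'$. Subtracting and doubling gives

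$$2\epsilon<\Delta[x,u]+\Delta[x,v]+\bigl(-\Delta[u,v]\bigr).$$

Each of the three terms is at most $\epsilon$, so all three are positive. Since $u\ne x$ was arbitrary, row $x$ of $\Delta$ has no negative entry, while every other row has one. This can hold for at most one $x$.

Only splits induced by $T$ can lose anything. Its nontrivial splits and the one possible exception number at most $n$, and lose at most $2\epsilon$ each. The other trivial splits number at most $n$, and lose at most $\epsilon$ each. $\blacksquare$

## 3.3 Split Closeness Implies $V$ Closeness

**Lemma 4** *Let $S=(T,r,P_r)$ be a CFT, and let $T'$ be a weighted tree with $\|T-T'\|\le\epsilon$. Then $T'$ has a point $r'$ such that $S'=(T',r',P_r)$ satisfies $V(S,S')\le3n\epsilon$.*

**Proof:** In each tree, contract pieces of edges until every split has weight $\min(w,w')$. By Lemma 3, applied in both directions, each tree gives up a length of at most $3n\epsilon$. The two results have equal split weights, so they are the same tree $R$. Let $r'$ be any point of $T'$ with the same image in $R$ as $r$. Let $\mathcal Q$ be the output distribution of $R$, rooted at that image with root probability $P_r$.

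The expected number of mutations on the contracted pieces of $T$ is at most $q=3n\epsilon/2$. Thus with probability at least $1-q$ there are none. Conditioned on this event, the remaining mutations form a Poisson process of rate $1/2$ on $R$, and the output has distribution $\mathcal Q$. Hence the function $\mathcal P_S-(1-q)\mathcal Q$ is nonnegative, and its values sum to $q$. The same is true of $\mathcal P_{S'}-(1-q)\mathcal Q$. By the triangle inequality, $V(S,S')\le2q$. $\blacksquare$

We can now prove the theorem of Farach and Kannan.

**Theorem 1** *Let $S$ be a CFT with $\mathcal D_S(i,j)\le1/2-\alpha$ for all $i,j$, and let $k>6\ln n/\alpha^2$. With probability at least $1-n^{-2}$, the output $\hat S$, given the root probability of $S$ and a suitable root, satisfies*

$$V(S,\hat S)\;\le\;\frac{12n\sqrt{6\ln n}}{\alpha\sqrt k}\;\le\;12n\delta .$$

*If $P_r=1/2$, every root is suitable.*

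**Proof:** By (2) and Lemma 2, with probability at least $1-n^{-2}$,

$$\|\hat T-T\|\le4\|\mathcal T^*-T\|\le4t/\alpha.$$

Lemma 4 then gives $V(S,\hat S)\le12nt/\alpha\le12n\delta$. $\blacksquare$

**Remark.** The condition on $k$ makes precise the assumption $k\gg\ln n$ of [6]. Nothing is lost by it, since for smaller $k$ the first bound exceeds 2. If patterns are identified with their complements, the theorem holds for every choice of root and root probability in $\hat S$. Indeed, the identification erases both parameters and cannot increase $V$.

**Remark.** The constants above are those stated in [6], although the calculation printed there does not quite reach them. Its Lemma 5 gives $8n\delta$, rather than $4n\delta$, for each of the three comparisons, and its last step uses $t\le\ln(1+t)$, which holds only to first order. The present proof needs neither step.

# 4 Conclusion

We have derived the convergence rate of [6] from a formula for split weights, a count of the length that two close trees do not share, and one conditioning. Two questions about this route are natural.

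First, is anything lost by passing through splits? In the worst case over trees, nothing is. Take $P_r=1/2$, let $a$ and $b$ be the total losses from $T$ to $T'$ and from $T'$ to $T$, and multiply all weights by a small $s$. To first order there is at most one mutation. The nonconstant patterns then contribute $s(a+b)/2$ to $V$, and the constant patterns contribute $s|a-b|/2$. Thus $V=s\max(a,b)+O(s^2)$, and any proof of Lemma 4 also proves Lemma 3 with the same constant.

Second, can the bound $3n\epsilon$ be lowered? Shortening every edge of a star by $\epsilon/2$ changes each distance by $\epsilon$ and gives a total loss of $n\epsilon/2$. So the factor $n$ in Lemmas 3 and 4 is necessary. We have not determined the best constant.

## References

[1] R. Agarwala, V. Bafna, M. Farach, B. Narayanan, M. Paterson, and M. Thorup. On the approximability of numerical taxonomy: Fitting distances by tree metrics. *Proc. of the 7th Annual ACM-SIAM Symposium on Discrete Algorithms*, 1996.

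[2] A. Ambainis, R. Desper, M. Farach, and S. Kannan. Nearly tight bounds on the learnability of evolution. *Proc. of the 38th IEEE Symposium on Foundations of Computer Science*, pages 524–533, 1997.

[3] P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, pages 387–395. Edinburgh University Press, 1971.

[4] D. Choo, Y. Dagan, C. Daskalakis, and A. V. Kandiros. Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291, 2022.

[5] M. Cryan, L. A. Goldberg, and P. W. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.*, 31(2):375–397, 2001.

[6] M. Farach and S. Kannan. Efficient algorithms for inverting evolution. *J. ACM*, 46(4):437–449, 1999. Lemma numbers and comments refer to the manuscript of January 11, 1999.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

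[8] V. Moulton and M. Steel. Retractions of finite distance functions onto tree metrics. *Discrete Applied Mathematics*, 91:215–233, 1999.

[9] D. F. Robinson and L. R. Foulds. Comparison of weighted labelled trees. In *Combinatorial Mathematics VI*, Lecture Notes in Mathematics 748, pages 119–126. Springer, 1979.

[10] C. Semple and M. Steel. *Phylogenetics*. Oxford University Press, 2003.
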